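# Instance-Wise Comparisons of Positive-Unlabeled Learning against Positive-Negative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu et al. (2016) ranked the risk minimizers trained on positive (P), negative (N) and unlabeled (U) data by comparing upper bounds on their errors. We rank the errors themselves, at finite sample sizes, for every distribution, function class and symmetric loss. Each minimizer has an explicit effective sample size. The one with the larger effective size has the stochastically smaller excess risk, up to a remainder that is optimal for finite classes within a logarithmic factor. PU learning is favored over PN learning exactly when $3\pi/n_++2/n_{\rm u}<(1-\pi)/n_-$, where $\pi$ is the class prior. This differs from the criterion given by the bounds. Even with infinite U data, PN learning can strictly beat both PU and NU learning, and the bounds can select the worst of the three.

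## 1 Introduction

*Positive-unlabeled* (PU) learning builds a binary classifier without any example that is labeled negative [2, 3]. Niu et al. [1] asked when it can beat *positive-negative* (PN) learning. They bounded the estimation errors of the PN, PU and NU risk minimizers, and showed that the PU bound is below the PN bound if and only if
$$\pi/\sqrt{n_+}+1/\sqrt{n_{\rm u}}<(1-\pi)/\sqrt{n_-}.$$
With unlimited U data, one of the PU and NU bounds is below the PN bound, except at a tie. A smaller upper bound, however, need not mean a smaller error. This paper compares the errors on each individual learning problem.

**Problem settings.** We keep the setting of [1]. The prior $\pi\in(0,1)$ is known. Independent i.i.d. samples of sizes $n_+$, $n_-$ and $n_{\rm u}$ come from the class-conditional laws $P_+$, $P_-$ and the marginal $P=P_{\rm u}=\pi P_++(1-\pi)P_-$.

The closest later work is by Sakai et al. [4], who introduced PNU mixtures of the three risk estimators and compared their variances at a *fixed* classifier. Hirose et al. [5] extended this analysis and derived an upper bound involving the largest variance over the class. Kiryo et al. [6] bounded the error of a corrected PU minimizer. Worst-case lower bounds are given in [8] and, for a different sampling scheme, in [7]. None of these results orders the errors of two learned classifiers on a given problem.

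**Contributions.** We attach to the three minimizers the *effective sample sizes*
$$N_{\rm pn}=\Big(\frac{\pi}{2n_+}+\frac{1-\pi}{2n_-}\Big)^{-1},\quad N_{\rm pu}=\Big(\frac{2\pi}{n_+}+\frac1{n_{\rm u}}\Big)^{-1},\quad N_{\rm nu}=\Big(\frac{2(1-\pi)}{n_-}+\frac1{n_{\rm u}}\Big)^{-1}.$$
Let $\bar{\mathcal E}_a$ be the expected excess risk of method $a$ over the Bayes risk, and let $n$ be the smallest sample size.

- Finite-sample case: If $N_a>N_b$, then on every problem
$$\sqrt{\bar{\mathcal E}_a}\le\sqrt{\bar{\mathcal E}_b}+\frac{86\sqrt{\delta_n}}{1-\sqrt{N_b/N_a}}.$$
A similar inequality compares the whole distributions of the two excess risks. The remainder $\delta_n$ is explicit. It is $O(d\ln^2n/n)$ for a class of VC dimension $d$ when the posterior probability has a bounded density near $1/2$.
- Asymptotic case: If the PN learning curve is a power law with exponent $-\kappa$ and dominates $\delta_n$, then $\bar{\mathcal E}_a/\bar{\mathcal E}_{\rm pn}\to\lim(N_{\rm pn}/N_a)^\kappa$.

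As in [1], the criterion uses only $\pi$ and the sample sizes. The results also cover all PNU mixtures and identify the best mixing weight. Examples show that the criterion is sharp, and that the remainder can be improved by at most a logarithmic factor for finite classes.

**Organization.** Section 2 defines the estimators, Section 3 gives the comparisons, and Section 4 gives the examples. The longer proofs are in Appendix A.

## 2 Unbiased risk estimators

Write $Qf=\int f\,dQ$. Let $\ell\ge0$ be a loss satisfying the *symmetric condition* of [3],
$$\ell(z,+1)+\ell(z,-1)=1.\tag{1}$$
For a decision function $g$, put $f_g(x)=\ell(g(x),-1)\in[0,1]$. Its risk is
$$R(g)=\pi-\pi P_+f_g+(1-\pi)P_-f_g.$$

A *design* is a tuple $a=(t,n_+,n_-,n_{\rm u})$ with $t\in[-1,1]$. With $\widehat P_+,\widehat P_-,\widehat P_{\rm u}$ the empirical measures, it defines the unbiased estimator
$$\widehat R_a(g)=\pi-(1+t)\pi\widehat P_+f_g+(1-t)(1-\pi)\widehat P_-f_g+t\widehat P_{\rm u}f_g.$$
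The values $t=0,1,-1$ give the PN, PU and NU estimators of [1]. The other values give the PNU estimators of [4]. A size $n_k=\infty$ means $\widehat P_k=P_k$, and an unused sample may be assigned size $\infty$.

Given a class $\mathcal G$, let $\hat g_a$ be any minimizer of $\widehat R_a$ over $\mathcal G$. An optimization error of at most $1/\min(n_+,n_-,n_{\rm u})$ is allowed. All suprema and minimizers are assumed measurable. Define
$$\sigma_a^2=\frac1{N_a}=\frac{(1+t)^2\pi}{2n_+}+\frac{(1-t)^2(1-\pi)}{2n_-}+\frac{t^2}{n_{\rm u}}.\tag{2}$$
For PN learning with $n_+=\pi N$ and $n_-=(1-\pi)N$, this gives $N_a=N$.

**On the loss function.** We need no continuity of $\ell$, so the zero-one loss is covered along with the ramp and sigmoid losses. Let $\eta(x)=\Pr(Y=+1\mid x)$, $m=2\eta-1$ and $f^\circ=1\{m>0\}$. Then $R(g)=\pi-P(mf_g)$, and the Bayes error is $I^*=\pi-P(mf^\circ)$. For the three losses just named, $I^*$ is also the infimum of $R$ over all measurable functions. The *excess risk* is
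$$\mathcal E(g)=R(g)-I^*=P\big(|m|\,|f_g-f^\circ|\big)\in[0,1],\tag{3}$$
and we write $\bar{\mathcal E}_a=\mathbb E\,\mathcal E(\hat g_a)$.

## 3 Theoretical comparisons based on excess risks

We first define the remainder. Let
$$\mathfrak R_{n,Q}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i\le n}\epsilon_if(x_i)$$
be the Rademacher complexity under $Q$. For a partition $\Pi$ of $\mathcal G$ into $M$ cells, let $\mathcal D_\Pi$ be the set of differences $f_g-f_{g'}$ with $g,g'$ in the same cell. Put
$$r_n(\Pi)=\frac{\ln(2M)\ln(en)}n+\max_{k\in\{+,-,{\rm u}\}}\mathfrak R_{n,P_k}(\mathcal D_\Pi),\qquad \omega_n=P\min\Big\{\frac1{\sqrt n},\frac1{n|m|}\Big\},$$
and $\delta_n(\Pi)=r_n(\Pi)+\omega_n$. Let $r_n$ and $\delta_n$ be the infima over finite partitions. Each of $nr_n$, $n\omega_n$ and $n\delta_n$ is nondecreasing in $n$.

### 3.1 Risk inequalities

The following theorem is our main result. The two designs may have different sample sizes.

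**Theorem 1.** *Let $P_+$, $P_-$ and $\mathcal G$ be arbitrary, and assume (1). Let $a,b$ be designs whose sample sizes are all at least $n$. Suppose $\sigma_a<\sigma_b$, and put $s=1-\sigma_a/\sigma_b$. Then for every $\varepsilon\in(0,1]$,*
$$\int_0^1\Big(\Pr[\mathcal E(\hat g_a)>x]-\Pr[\mathcal E(\hat g_b)>x]\Big)_+dx\le\varepsilon\bar{\mathcal E}_b+\frac{86^2\,\delta_n}{\varepsilon s^2}.\tag{4}$$
*Consequently,*
$$\sqrt{\bar{\mathcal E}_a}\le\sqrt{\bar{\mathcal E}_b}+\frac{86\sqrt{\delta_n}}s.\tag{5}$$

The left side of (4) vanishes exactly when $\mathcal E(\hat g_a)$ is stochastically smaller than $\mathcal E(\hat g_b)$.

Theorem 1 also applies to estimation errors. Let $A=\inf_{\mathcal G}\mathcal E$ be the approximation error and ${\rm Est}_a=\mathbb ER(\hat g_a)-\inf_{\mathcal G}R$. Then (4) gives
$${\rm Est}_a\le(1+\varepsilon){\rm Est}_b+\varepsilon A+\frac{86^2\,\delta_n}{\varepsilon s^2}.\tag{6}$$
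Proposition 8 shows that the dependence on $A$ is unavoidable. The size of the remainder is as follows.

**Proposition 2.** *Let $H(\epsilon)$ be the supremum, over probability measures $Q$, of the logarithm of the $\epsilon$-covering number of $\{f_g:g\in\mathcal G\}$ in $L^2(Q)$, for $0<\epsilon\le1$.*

1. *If $\mathcal G$ is finite, then $r_n\le\ln(2|\mathcal G|)\ln(en)/n$.*
2. *If $H(\epsilon)\le Cd\ln(e/\epsilon)$, as holds for VC-subgraph dimension $d\ge1$, then $r_n=O(d\ln^2(en)/n)$.*
3. *If $H(\epsilon)\le C\epsilon^{-p}$ with $0<p<2$, then $r_n=O(n^{-2/(2+p)}\ln(en))$.*
4. *If $P(|m|\le x)\le Cx^\alpha$ for all $x>0$, then $\omega_n=O(n^{-(1+\alpha)/2})$ for $0<\alpha<1$, and $\omega_n=O(\ln(en)/n)$ for $\alpha\ge1$.*

The hypothesis in part 4 is the margin condition of [9]. Under it, the usual excess-risk rate for a VC class is $n^{-(1+\alpha)/(2+\alpha)}$, up to logarithms. The remainder $\delta_n$ is polynomially smaller for every $\alpha\in(0,\infty)$.

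### 3.2 Finite-sample comparisons

Fix finite $n_+,n_-$ and any $n_{\rm u}$, and let $n$ be their minimum. Define
$$\beta_{\rm pu,pn}=\frac{3\pi/n_++2/n_{\rm u}}{(1-\pi)/n_-},\qquad \beta_{\rm nu,pn}=\frac{3(1-\pi)/n_-+2/n_{\rm u}}{\pi/n_+},$$
$$t^*=\frac{(1-\pi)/n_--\pi/n_+}{\pi/n_++(1-\pi)/n_-+2/n_{\rm u}}\in(-1,1).$$

**Theorem 3 (Finite-sample comparisons).** *For all $P_+$, $P_-$, $\mathcal G$ and every loss satisfying (1), inequalities (4)–(6) hold in each of the following cases:*

- *$(a,b)=({\rm pu},{\rm pn})$ if $\beta_{\rm pu,pn}<1$, and $(a,b)=({\rm pn},{\rm pu})$ if $\beta_{\rm pu,pn}>1$;*
- *$(a,b)=({\rm nu},{\rm pn})$ if $\beta_{\rm nu,pn}<1$, and $(a,b)=({\rm pn},{\rm nu})$ if $\beta_{\rm nu,pn}>1$;*
- *$a$ uses the weight $t^*$ and $b$ uses any other weight in $[-1,1]$.*

*Proof.* By (2), $2(\sigma_{\rm pu}^2-\sigma_{\rm pn}^2)=3\pi/n_++2/n_{\rm u}-(1-\pi)/n_-$, which has the sign of $\beta_{\rm pu,pn}-1$. The NU case is symmetric. Finally, (2) is a strictly convex quadratic in $t$ with minimizer $t^*$. Apply Theorem 1. ∎

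The best mixture differs from PN learning unless $n_+/n_-=\pi/(1-\pi)$. This is the class ratio of ordinary supervised sampling. At that ratio PN learning has the largest effective sample size of all mixtures, and $N_{\rm pu},N_{\rm nu}\le N_{\rm pn}/2$ for every $n_{\rm u}$.

### 3.3 Asymptotic comparisons

Fix $\pi$ and $t$. Let $n=\min(n_+,n_-,n_{\rm u})\to\infty$, with $n_+/n_-$ converging in $(0,\infty)$ and $n_+/n_{\rm u}$ converging in $[0,\infty)$. The laws $P_\pm$ and the class $\mathcal G$ may change along the sequence. For $a=(t,n_+,n_-,n_{\rm u})$, the limit
$$\lambda_a=\lim N_{\rm pn}/N_a$$
exists in $(0,\infty)$. Let $L_n(y)$ be the expected excess risk of PN learning from $\lceil yn_+\rceil$ positive and $\lceil yn_-\rceil$ negative examples, so that $L_n(1)=\bar{\mathcal E}_{\rm pn}$.

**Theorem 4 (Asymptotic comparisons).** *Assume $\delta_n=o(\bar{\mathcal E}_{\rm pn})$.*

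*(a) If $\lambda_a<1$, then $\limsup\bar{\mathcal E}_a/\bar{\mathcal E}_{\rm pn}\le1$. If $\lambda_a>1$, then $\liminf\bar{\mathcal E}_a/\bar{\mathcal E}_{\rm pn}\ge1$.*

*(b) If also $L_n(y)/L_n(1)\to y^{-\kappa}$ for every $y>0$, then $\bar{\mathcal E}_a/\bar{\mathcal E}_{\rm pn}\to\lambda_a^\kappa$.*

*Proof.* Fix $y\ne1/\lambda_a$, and let $b$ be the design defining $L_n(y)$. Then $\sigma_a^2/\sigma_b^2\to\lambda_ay\ne1$. The smallest sample size $n'$ in $a$ and $b$ satisfies $\min(1,y)n\le n'\le n$, so $\delta_{n'}\le\delta_n/\min(1,y)$. By (5), if $y<1/\lambda_a$,
$$\sqrt{\bar{\mathcal E}_a/L_n(1)}\le\sqrt{L_n(y)/L_n(1)}+o(1).$$
If $y>1/\lambda_a$, the reverse inequality holds. Take $y=1$ for (a), and let $y\to1/\lambda_a$ from both sides for (b). ∎

Suppose U data are unlimited, in the sense that $n_+/n_{\rm u}\to0$. Put $\rho=\lim\pi n_-/((1-\pi)n_+)$. Then
$$\lambda_{\rm pu}=\frac{4\rho}{1+\rho},\qquad\lambda_{\rm nu}=\frac4{1+\rho},$$
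and the best mixture has $\lambda=4\rho/(1+\rho)^2$. Table 1 lists the resulting orders. PN learning is the best of the three on the whole interval $1/3<\rho<3$, whereas its upper bound is never strictly the best in this regime [1, Theorem 7].

*Table 1: Ranking by effective sample size with unlimited U data.*

| | $\rho<1/3$ | $1/3<\rho<1$ | $1<\rho<3$ | $\rho>3$ |
|---|---|---|---|---|
| best to worst | PU, PN, NU | PN, PU, NU | PN, NU, PU | NU, PN, PU |

### 3.4 Remarks

Theorem 1 rests on a reduction of all designs to one Gaussian process, which they multiply by different scalars.

Fix $n$ and a partition $\Pi$ with $M$ cells. In cell $j$, choose $g_j$ whose excess risk is within $1/n$ of the infimum over that cell. Put $\mathcal E_j=\mathcal E(g_j)$ and $u_j=f_{g_j}-f^\circ$. Let $W$ be the isonormal process on $L^2(P)$, that is, the centered linear Gaussian process with $\mathbb EW(u)W(u')=P(uu')$. For continuous $\psi:[0,1]\to\mathbb R$, define
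$$\Phi_a(\psi)=\mathbb E\sup_{g\in\mathcal G}\{R(g)-\widehat R_a(g)-\psi(\mathcal E(g))\},\qquad \Gamma_\sigma(\psi)=\mathbb E\max_{j\le M}\{\sigma W(u_j)-\psi(\mathcal E_j)\}.$$
Let ${\rm id}$ denote the identity function.

**Lemma 5.** *Let $a$ have all sample sizes at least $n$. Let $\psi$ be nondecreasing and 2-Lipschitz, and let $\gamma\in(0,1]$. Then*
$$\Gamma_{\sigma_a}(\psi+\gamma\,{\rm id})-\frac{51\delta_n(\Pi)}\gamma\le\Phi_a(\psi)\le\Gamma_{\sigma_a}(\psi-\gamma\,{\rm id})+\frac{51\delta_n(\Pi)}\gamma.$$

The reason is (3). Classifiers with small excess risk can differ substantially from the Bayes rule only where $\eta\approx1/2$. There the measures $\pi P_+$ and $(1-\pi)P_-$ are both close to $P/2$, so the three samples produce nearly proportional noise.

This also explains the weights in our criterion. The factor 3 already appears in the fixed-classifier variance calculation of [4]. Under the equal-variance assumption considered in [4, 5], that calculation weighs $\pi^2/n_+$ against $(1-\pi)^2/n_-$. Near the Bayes boundary the relevant weights are $\pi/n_+$ and $(1-\pi)/n_-$.

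The passage to Gaussian variables uses the following estimate.

**Lemma 6.** *Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $[-1,1]^M$ with covariance $\Sigma$, and let $G\sim\mathcal N(0,n\Sigma)$. For every $b\in\mathbb R^M$,*
$$\Big|\mathbb E\max_j\Big(b_j+\sum_{i\le n}X_{ij}\Big)-\mathbb E\max_j(b_j+G_j)\Big|\le16\ln M\,\ln(en).$$

Gaussian approximations of maxima at nearly the root-$n$ rate, for general covariance, were obtained recently in [14, 15], and [14] also treats expected maxima. We claim no priority for Lemma 6. We give a direct proof because we need uniformity in $b$ and linear dependence on $\ln M$. It follows the soft-maximum interpolation approach of [12, 13]. Studying the excess risk through a penalized maximum is related to [10, 11].

## 4 Examples

All examples use the zero-one loss.

**Threshold classifiers.** Fix any $\pi$ and put $\mu=2\min(\pi,1-\pi)$. Let $P$ put mass $\mu$ uniformly on $[-1,1]$, where $m(x)=x$. The remaining mass is purely positive and uniform on $[2,3]$ if $\pi\ge1/2$. Otherwise it is purely negative and uniform on $[-3,-2]$. The class prior is then $\pi$. Let $\mathcal G=\{x\mapsto x-\theta:|\theta|\le1\}$. This is a cube-root problem in the sense of [16].

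**Proposition 7.** *There is a universal constant $K>0$ with the following property. For every sequence of designs with smallest sample size $n\to\infty$ and $\sigma_a^2\asymp1/n$,*
$$\bar{\mathcal E}_a=(K/3+o(1))\,\mu^{1/3}N_a^{-2/3}.$$
*Moreover $\delta_n=O(\ln^2n/n)$, so Theorem 4(b) applies with $\kappa=2/3$.*

On this fixed problem, every order in Table 1 is eventually strict, and the thresholds in Theorem 3 cannot be moved. Two cases with unlimited U data are instructive.

- If $n_+/n_-=\pi/(1-\pi)$, the PU and NU errors are both asymptotically $2^{2/3}\approx1.59$ times the PN error.
- If $\pi=0.1$ and $n_-=36n_+$, then $\pi\sqrt{n_-}/((1-\pi)\sqrt{n_+})=2/3$, so the bounds of [1] rank PU first and NU last. But $\rho=4$, and the true order is the reverse. The PU and NU errors are asymptotically $3.2^{2/3}\approx2.17$ and $0.8^{2/3}\approx0.86$ times the PN error.

**Finite classes.** The next examples show that the remainder terms are needed. Minimizers are exact, and ties may be broken by any rule based on the data.

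**Proposition 8.** *Let $n_{\rm u}=\infty$.*

*(a) Let $\pi=1/2$ and $n_+=n_-=n$, so that $N_{\rm pn}=2N_{\rm pu}$. For every integer $1\le d\le n$ and every $A\in[0,1/8]$, there is a problem with $|\mathcal G|=2^d$, approximation error $A$ and $\delta_n\le3d\ln(en)/n$, on which*
$$\sqrt{\bar{\mathcal E}_{\rm pn}}\ge\sqrt{\bar{\mathcal E}_{\rm pu}}+\sqrt{d/(512n)}.$$

*(b) Let $\pi=1/4$, $n_+=n$ and $n_-=3n$, so that again $N_{\rm pn}=2N_{\rm pu}$. There are problems with $|\mathcal G|=2$, $\bar{\mathcal E}_{\rm pu}=0$ and $\bar{\mathcal E}_{\rm pn}\asymp n^{-1/2}$.*

*(c) Fix any $\pi$ and let $n_+\asymp n_-\asymp n\to\infty$. There are problems with $|\mathcal G|=2$ on which ${\rm Est}_{\rm nu}<{\rm Est}_{\rm pn}<{\rm Est}_{\rm pu}$, with gaps of order $n^{-1/2}$. There are others on which the order is reversed.*

By (a), the remainder $\delta_n$ in (5) is optimal up to one logarithm at every approximation error in $[0,1/8]$. By (b), $\omega_n$ cannot be dropped. By (c), no rule based on $\pi$ and the sample sizes can order the estimation errors of all misspecified classes.

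## 5 Conclusions

The effective sample size (2) orders the excess risks of the PN, PU, NU and PNU minimizers on every problem, up to a nearly optimal remainder. For power-law learning curves that dominate the remainder, it determines their limiting ratios.

The comparison concerns the loss being minimized, and it is informative when the excess risk is large relative to $\delta_n$. We have not optimized the constant 86, which is too large for numerical conclusions at small sample sizes. If the approximation error stays bounded away from zero, the order of the estimation errors depends on the problem.

## References

[1] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. *NIPS*, 2016. arXiv:1603.03130.

[2] C. Elkan, K. Noto. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.

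[3] M. C. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. *NIPS*, 2014.

[4] T. Sakai, M. C. du Plessis, G. Niu, M. Sugiyama. Semi-supervised classification based on classification from positive and unlabeled data. *ICML*, 2017.

[5] Y. Hirose, H. Irobe, T. Kanamori. Generalized distribution-free semi-supervised learning with risk rewrite. arXiv:2607.11947, 2026.

[6] R. Kiryo, G. Niu, M. C. du Plessis, M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. *NIPS*, 2017.

[7] O. Coudray, C. Keribin, P. Massart, P. Pamphile. Risk bounds for positive-unlabeled learning under the selected at random assumption. *JMLR* 24, 2023.

[8] F. Mansouri, S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

[9] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* 32, 2004.

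[10] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2014.

[11] S. van de Geer, M. J. Wainwright. On concentration for (regularized) empirical risk minimization. *Sankhyā A* 79, 2017.

[12] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[13] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2013.

[14] V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[15] M. E. Lopes, R. Masini. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

[16] J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

[17] A. van der Vaart, J. A. Wellner. A local maximal inequality under uniform entropy. *Electron. J. Statist.* 5, 2011.

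[18] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

## A Proofs

We prove Lemmas 6 and 5, then Theorem 1, and finally the three propositions.

### A.1 Proof of Lemma 6

Assume $M\ge2$ and $\Sigma\ne0$, since the claim is trivial otherwise. Let $D$ be the rank of $\Sigma$. Write $X_{ij}=\langle v_j,Y_i\rangle$, where the $Y_i\in\mathbb R^D$ are i.i.d. copies of a bounded centered vector $Y$ with identity covariance. Then $|v_j|\le1$, and $Y$ lies almost surely in the convex set
$$\mathcal C=\{y:\max_j|\langle v_j,y\rangle|\le1\}.$$
Let $\xi\sim\mathcal N(0,I_D)$. For a symmetric matrix $B$, put $|B|=(B^2)^{1/2}$, so that $-|B|\preceq B\preceq|B|$.

**Step 1: log-concave partitions of unity.** Let $h_1,\dots,h_L$ be positive smooth log-concave functions on $\mathbb R^D$ that sum to one. Put $B_i=\mathbb E[h_i(\xi)(\xi\xi^\top-I)]$. We claim that
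$$\sum_i\operatorname{tr}|B_i|\le4\ln L.\tag{7}$$

Let $p_i=\mathbb Eh_i(\xi)$. Let $\mu_i$ and $C_i$ be the mean and covariance of the law with density $h_i/p_i$ relative to $\mathcal N(0,I)$. The Brascamp–Lieb inequality [18] implies that a law with a log-concave density relative to $\mathcal N(0,I)$ has covariance at most $I$. Thus $C_i\preceq I$.

Since $B_i=p_i(\mu_i\mu_i^\top-(I-C_i))$, the triangle inequality for the trace norm gives
$$\operatorname{tr}|B_i|\le p_i|\mu_i|^2+p_i\operatorname{tr}(I-C_i).$$
Also $\sum_iB_i=0$, so $\sum_ip_i\operatorname{tr}(I-C_i)=\sum_ip_i|\mu_i|^2$. By Jensen's inequality and $h_i\le1$,
$$e^{|\mu_i|^2}\le p_i^{-1}\mathbb E[h_i(\xi)e^{\langle\mu_i,\xi\rangle}]\le p_i^{-1}e^{|\mu_i|^2/2}.$$
Hence $|\mu_i|^2\le2\ln(1/p_i)$. The sum in (7) is therefore at most $4\sum_ip_i\ln(1/p_i)\le4\ln L$.

**Step 2: stability of a smoothed Hessian.** Define
$$F(z)=\ln\sum_je^{(b_j+\langle v_j,z\rangle)/2},\qquad q_j(z)=e^{(b_j+\langle v_j,z\rangle)/2-F(z)},\qquad F_\tau(z)=\mathbb EF(z+\sqrt\tau\,\xi).$$
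Since $F$ is convex, the $q_j$ are log-concave, and they sum to one. For each $l\ge1$, the same holds for the $M^l$ products $q_{\mathbf j}=q_{j_1}\cdots q_{j_l}$, $\mathbf j\in\{1,\dots,M\}^l$.

For $y\in\mathcal C$, put $c_j=e^{\langle v_j,y\rangle/2}-1$ and $c_{\mathbf j}=c_{j_1}\cdots c_{j_l}$. As $|c_j|\le2/3$, the following series converges uniformly in $z$:
$$F(z+y)-F(z)=\ln\Big(1+\sum_jc_jq_j(z)\Big)=\sum_{l\ge1}\frac{(-1)^{l+1}}l\sum_{\mathbf j\in\{1,\dots,M\}^l}c_{\mathbf j}q_{\mathbf j}(z).$$
Fix $z$ and $\tau>0$, and put $B_{\mathbf j}=\mathbb E[q_{\mathbf j}(z+\sqrt\tau\xi)(\xi\xi^\top-I)]$. Differentiating the Gaussian density twice gives
$$\nabla^2F_\tau(z+y)-\nabla^2F_\tau(z)=\frac1\tau\sum_{l\ge1}\frac{(-1)^{l+1}}l\sum_{\mathbf j}c_{\mathbf j}B_{\mathbf j}.$$
Let $S=\tau^{-1}\sum_{l\ge1}l^{-1}(2/3)^l\sum_{\mathbf j}|B_{\mathbf j}|$. This matrix does not depend on $y$. By (7) with $L=M^l$,
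$$-S\preceq\nabla^2F_\tau(z+y)-\nabla^2F_\tau(z)\preceq S\quad\text{for all }y\in\mathcal C,\qquad\operatorname{tr}S\le\frac{8\ln M}\tau.\tag{8}$$

**Step 3: replacement.** Put $Q_\tau(z)=\mathbb EF_\tau(z+Y)-F_\tau(z)$. Taylor's formula gives
$$Q_\tau(z)=\mathbb E\int_0^1(1-\theta)\,Y^\top\nabla^2F_\tau(z+\theta Y)\,Y\,d\theta.$$
We have $\mathbb EY^\top SY=\operatorname{tr}S$ and $\partial_\tau F_\tau=\frac12\operatorname{tr}\nabla^2F_\tau$. Therefore (8) yields
$$|Q_\tau(z)-\partial_\tau F_\tau(z)|\le\frac{4\ln M}\tau,\qquad|\partial_\tau Q_\tau(z)|\le\frac{4\ln M}\tau.$$
For every integer $i\ge1$ and every $z$, it follows that
$$|\mathbb EF_i(z+Y)-F_{i+1}(z)|=\Big|\int_i^{i+1}\big(Q_i(z)-\partial_\tau F_\tau(z)\big)d\tau\Big|\le\frac{6\ln M}i.$$

For $i=0$, the left side is at most $1/2$. Indeed, convexity and $Y\in\mathcal C$ give $0\le Q_0(z)\le1/2$, while Jensen's inequality and $|v_j|\le1$ give $0\le F_1(z)-F(z)\le1/8$.

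Take $z=Y_1+\dots+Y_{n-i-1}$, take expectations, and sum over $i=0,\dots,n-1$. The sum telescopes, and
$$|\mathbb EF(Y_1+\dots+Y_n)-F_n(0)|\le\tfrac12+6\ln M\ln(en).$$
Finally, $0\le2F(z)-\max_j(b_j+\langle v_j,z\rangle)\le2\ln M$. The total error is at most $1+12\ln M\ln(en)+2\ln M\le16\ln M\ln(en)$. ∎

### A.2 Proof of Lemma 5

Write $\sigma=\sigma_a$ and
$$Z(g)=R(g)-\widehat R_a(g)=\sum_kw_k(\widehat P_k-P_k)f_g,$$
where $w_+=(1+t)\pi$, $w_-=-(1-t)(1-\pi)$ and $w_{\rm u}=-t$. Terms with $n_k=\infty$ or $w_k=0$ are omitted. Note that $\sum_k|w_k|\le3$ and $\sigma^2\le3/n$.

**Step 1: reduction to the representatives.** If $g$ lies in cell $j$, then $\psi(\mathcal E(g))\ge\psi(\mathcal E_j)-2/n$ and $f_g-f_{g_j}\in\mathcal D_\Pi$. The class $\mathcal D_\Pi$ is closed under negation. Its Rademacher complexity is nonincreasing in the sample size, since a sample average is the mean of its leave-one-out averages. Symmetrization therefore gives
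$$0\le\Phi_a(\psi)-\mathbb E\max_j\{Z(g_j)-\psi(\mathcal E_j)\}\le\frac2n+6\max_k\mathfrak R_{n,P_k}(\mathcal D_\Pi).\tag{9}$$

**Step 2: Gaussian replacement.** Let $\mathbb G_k$ be independent centered linear Gaussian processes with covariances $P_k(ff')-P_kf\,P_kf'$. Replace $(\widehat P_k-P_k)f_{g_j}$ by $n_k^{-1/2}\mathbb G_k(f_{g_j})$, one sample at a time. At each replacement, condition on the other summands, absorb them into the offsets, and apply Lemma 6. The cost is at most $16|w_k|\ln M\ln(en_k)/n_k$, and $\ln(ex)/x$ is nonincreasing for $x\ge1$.

Subtracting one centered variable from all coordinates does not change an expected maximum. We may thus replace $f_{g_j}$ by $u_j$. With $G_j=\sum_kw_kn_k^{-1/2}\mathbb G_k(u_j)$, we obtain
$$\Big|\mathbb E\max_j\{Z(g_j)-\psi(\mathcal E_j)\}-\mathbb E\max_j\{G_j-\psi(\mathcal E_j)\}\Big|\le\frac{48\ln M\ln(en)}n.\tag{10}$$

**Step 3: a common covariance.** Let $\xi_k$ be standard normal variables, independent of each other and of $G$. Put
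$$\zeta(x)=\sum_k\frac{w_k\xi_k}{\sqrt{n_k}}\frac{dP_k}{dP}(x),\qquad T_j=P(u_j\zeta).$$
The centered Gaussian vector $G+T$ has covariances $\sum_k(w_k^2/n_k)P_k(u_iu_j)$. Since $dP_+/dP=\eta/\pi$ and $dP_-/dP=(1-\eta)/(1-\pi)$, these equal $P(\nu u_iu_j)$, where
$$\nu=\frac{(1+t)^2\pi\eta}{n_+}+\frac{(1-t)^2(1-\pi)(1-\eta)}{n_-}+\frac{t^2}{n_{\rm u}}.$$
Consequently,
$$(G_j+T_j)_j\overset d=(\sigma W(u_j)+V_j)_j,\qquad V_j=W\big((\sqrt\nu-\sigma)u_j\big).\tag{11}$$

We bound $V$ first. Substituting $\eta=(1+m)/2$ shows that $|\nu-\sigma^2|\le\sigma^2|m|$, and hence $|\sqrt\nu-\sigma|\le\sigma|m|$. By (3),
$$\operatorname{Var}V_j\le\sigma^2P(m^2u_j^2)\le\sigma^2\mathcal E_j.$$
If $\sigma>0$, then $\mathbb E\exp\{\gamma\sigma^{-2}(\pm V_j-\gamma\mathcal E_j/2)\}\le1$. Summing these $2M$ inequalities and using Jensen's inequality gives
$$\mathbb E\max_j\{|V_j|-\gamma\mathcal E_j/2\}\le\frac{\sigma^2\ln(2M)}\gamma\le\frac{3\ln(2M)}{\gamma n}.\tag{12}$$
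If $\sigma=0$, then $V=0$ and (12) is immediate.

For $T$, (3) and $|u_j|\le1$ give
$$|T_j|-\gamma\mathcal E_j/2\le P\big(|\zeta|-\gamma|m|/2\big)_+\quad\text{for every }j.$$
For each $x$,
$$\mathbb E\zeta(x)^2=\frac{(1+t)^2\eta(x)^2}{n_+}+\frac{(1-t)^2(1-\eta(x))^2}{n_-}+\frac{t^2}{n_{\rm u}}\le\frac5n.$$
Use $(z-c)_+\le\min\{z,z^2/(4c)\}$ for $z,c\ge0$, omitting the second term when $c=0$. This yields
$$\mathbb E\max_j\{|T_j|-\gamma\mathcal E_j/2\}\le P\min\Big\{\sqrt{\frac5n},\frac5{2\gamma n|m|}\Big\}\le\frac{5\omega_n}{2\gamma}.\tag{13}$$

Let $U$ be the sum of the right sides of (12) and (13). Add $T$, apply (11), and remove $V$, using subadditivity of the maximum at the first and last steps. Doing this in both directions gives
$$\Gamma_\sigma(\psi+\gamma\,{\rm id})-U\le\mathbb E\max_j\{G_j-\psi(\mathcal E_j)\}\le\Gamma_\sigma(\psi-\gamma\,{\rm id})+U.$$
The sum of $U$ and the errors in (9) and (10) is at most $51\delta_n(\Pi)/\gamma$. ∎

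### A.3 Proof of Theorem 1

Fix a partition $\Pi$ and a nondecreasing 1-Lipschitz function $\varphi$ on $[0,1]$. Put
$$h=s/3,\qquad\gamma=\varepsilon h/4,\qquad\Delta=51\delta_n(\Pi)/\gamma.$$

Since $R(g)-\widehat R_a(g)-\mathcal E(g)=I^*-\widehat R_a(g)$, the function $\hat g_a$ attains the supremum in $\Phi_a({\rm id})$ up to $1/n$. Evaluating the supremum in $\Phi_a({\rm id}+\chi)$ at $\hat g_a$ gives, for every continuous $\chi$,
$$\Phi_a({\rm id}+\chi)\ge\Phi_a({\rm id})-\mathbb E\chi(\mathcal E(\hat g_a))-1/n.\tag{14}$$
The same holds for $b$.

Define
$$\psi_a=(1-\gamma){\rm id}-h\varphi,\qquad\psi_b=(1+3\gamma){\rm id}+h\varphi.$$
Using the same process $W$, let $J_a$ maximize $\sigma_aW(u_j)-\psi_a(\mathcal E_j)$, and let $J_b$ maximize $\sigma_bW(u_j)-\psi_b(\mathcal E_j)$.

We claim that $\mathcal E_{J_a}\le\mathcal E_{J_b}$ always. Suppose instead that $x=\mathcal E_{J_a}-\mathcal E_{J_b}>0$, and put $z=W(u_{J_a})-W(u_{J_b})$. Optimality of the two indices gives
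$$(1-\gamma-h)x\le\sigma_az,\qquad\sigma_bz\le(1+3\gamma+h)x.$$
Since $\sigma_a=(1-s)\sigma_b$, this implies
$$1-\gamma-h\le(1-s)(1+3\gamma+h)<1+3\gamma+h-s.$$
That contradicts $4\gamma+2h\le3h=s$, and the claim follows.

The functions ${\rm id}$, ${\rm id}-h\varphi$ and $(1+4\gamma){\rm id}+h\varphi$ are nondecreasing and 2-Lipschitz, so Lemma 5 applies to them. Apply (14) to $a$ with $\chi=-h\varphi$:
$$\begin{aligned}h\,\mathbb E\varphi(\mathcal E(\hat g_a))&\le\Phi_a({\rm id}-h\varphi)-\Phi_a({\rm id})+1/n\\&\le\Gamma_{\sigma_a}(\psi_a)-\Gamma_{\sigma_a}((1+\gamma){\rm id})+2\Delta+1/n\\&\le\mathbb E[h\varphi(\mathcal E_{J_a})+2\gamma\mathcal E_{J_a}]+2\Delta+1/n.\end{aligned}$$
The last step evaluates both maxima at $J_a$. Next apply (14) to $b$ with $\chi=h\varphi+4\gamma\,{\rm id}$, and evaluate at $J_b$:
$$\begin{aligned}h\,\mathbb E\varphi(\mathcal E(\hat g_b))+4\gamma\bar{\mathcal E}_b&\ge\Phi_b({\rm id})-\Phi_b((1+4\gamma){\rm id}+h\varphi)-1/n\\&\ge\Gamma_{\sigma_b}((1+\gamma){\rm id})-\Gamma_{\sigma_b}(\psi_b)-2\Delta-1/n\\&\ge\mathbb E[h\varphi(\mathcal E_{J_b})+2\gamma\mathcal E_{J_b}]-2\Delta-1/n.\end{aligned}$$

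The function $h\varphi+2\gamma\,{\rm id}$ is nondecreasing, so the claim joins the two displays. Also $2/n\le\delta_n(\Pi)/\gamma$, because $\delta_n(\Pi)\ge(\ln2)/n$ and $\gamma\le1/12$. Dividing by $h$ gives
$$\mathbb E\varphi(\mathcal E(\hat g_a))-\mathbb E\varphi(\mathcal E(\hat g_b))\le\varepsilon\bar{\mathcal E}_b+\frac{205\,\delta_n(\Pi)}{\gamma h}=\varepsilon\bar{\mathcal E}_b+\frac{7380\,\delta_n(\Pi)}{\varepsilon s^2}.$$
Take the infimum over $\Pi$, and note that $7380<86^2$. Now choose
$$\varphi(y)=\int_0^y1\big\{\Pr[\mathcal E(\hat g_a)>x]>\Pr[\mathcal E(\hat g_b)>x]\big\}\,dx.$$
By Fubini's theorem, this proves (4).

For (5), put $C=86^2\delta_n/s^2$. By (4), $\bar{\mathcal E}_a-\bar{\mathcal E}_b\le\varepsilon\bar{\mathcal E}_b+C/\varepsilon$. Take $\varepsilon=(C/\bar{\mathcal E}_b)^{1/2}$ if $C\le\bar{\mathcal E}_b$, and $\varepsilon=1$ otherwise. In both cases the right side is at most $2(C\bar{\mathcal E}_b)^{1/2}+C$, which is (5). ∎

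### A.4 Proof of Proposition 2

For part 1, use singleton cells.

For parts 2 and 3, partition $\mathcal G$ according to an $\epsilon$-cover in $L^2((P_++P_-)/2)$. Then $\ln M\le H(\epsilon)$. Every element of $\mathcal D_\Pi$ is bounded by 1 and has $L^2(P_k)$-norm less than $3\epsilon$. The uniform entropy of $\mathcal D_\Pi$ at scale $x$ is at most $2H(x/2)$.

We use Theorem 2.1 of [17]. For a class bounded by 1 with $L^2(Q)$-norms less than $\tau\in(0,1)$, it states that
$$\mathbb E\sup_f|(\widehat Q_n-Q)f|\lesssim\frac{J(\tau)}{\sqrt n}+\frac{J(\tau)^2}{\tau^2n}.$$
Here $J(\tau)$ is the integral over $(0,\tau)$ of the square root of one plus the uniform entropy. Applied to the functions $(z,x)\mapsto zf(x)$, with $z$ an independent random sign, it bounds the Rademacher complexity.

In part 2, $J(3\epsilon)\lesssim\epsilon\sqrt{d\ln(e/\epsilon)}$, and we take $\epsilon=n^{-1/2}/4$. In part 3, $J(3\epsilon)\lesssim\epsilon^{1-p/2}$, and we take $\epsilon=n^{-1/(2+p)}/4$.

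Part 4 follows from
$$\omega_n=\int_0^{n^{-1/2}}P\big(|m|<1/(ny)\big)\,dy\le\frac1n+C\int_{1/n}^{n^{-1/2}}(ny)^{-\alpha}dy.\qquad∎$$

### A.5 Proof of Proposition 7

Partition the thresholds into $n$ intervals of length $2/n$. Each element of $\mathcal D_\Pi$ is bounded in absolute value by the indicator of the closure of one interval. Each interval has $P_k$-mass at most $2/n$. By the exponential moment bound for binomial variables, the largest number of sample points in an interval has expectation $O(\ln n)$. Hence $r_n(\Pi)=O(\ln^2n/n)$. Part 4 of Proposition 2 applies with $\alpha=1$, so
$$\delta_n(\Pi)=O(\ln^2n/n)=o(\sigma_a^{4/3}).$$

The threshold $\theta$ has excess risk $\mu\theta^2/4$, which varies by at most $1/n$ within a cell. Any representatives $\theta_j$ are therefore admissible, and we include $0$ among them. The vector $(W(u_j))_j$ has the law of $(\sqrt{\mu/2}\,B(\theta_j))_j$, where $B$ is two-sided Brownian motion.

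For fixed $y>0$, Brownian scaling gives
$$\Gamma_{\sigma_a}(y\,{\rm id})=\mu^{1/3}\sigma_a^{4/3}y^{-1/3}\;\mathbb E\max_j\{B(x_j)-x_j^2\}.$$
Here the $x_j$ are the $\theta_j$ multiplied by a common factor of order $n^{1/3}$, so they become dense in every bounded interval. The last maximum lies between $0$ and $\sup_x\{B(x)-x^2\}$, and converges to that supremum almost surely. Put $K=\mathbb E\sup_x\{B(x)-x^2\}$. This is positive, and it is finite because $x^2\ge|x|-1/4$. By dominated convergence, the expected maximum tends to $K$.

Apply Lemma 5, let $n\to\infty$, and then let $\gamma\to0$. For each $y\in(0,2]$,
$$\Phi_a(y\,{\rm id})=(K+o(1))\,\mu^{1/3}\sigma_a^{4/3}y^{-1/3}.$$
By (14) with $\chi=\pm h\,{\rm id}$, for $h\in(0,1)$,
$$\Phi_a({\rm id})-\Phi_a((1+h){\rm id})-\frac1n\le h\bar{\mathcal E}_a\le\Phi_a((1-h){\rm id})-\Phi_a({\rm id})+\frac1n.$$
Divide by $h\sigma_a^{4/3}$, let $n\to\infty$, and then let $h\to0$. Both outer terms tend to $K\mu^{1/3}/3$. ∎

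### A.6 Proof of Proposition 8

**(a)** The domain consists of $x_+$, $x_-$ and $d$ further pairs of points. Let $P_+$ be the point mass at $x_+$. Put
$$p=2A/d,\qquad p'=\big(\sqrt p+1/(4\sqrt n)\big)^2.$$
In each pair, $P_-$ gives mass $p$ to one point and $p'$ to the other. The remaining mass goes to $x_-$, which is possible since $d(p+p')\le1/4+9/16$.

Let $\mathcal G$ consist of the $2^d$ classifiers that label $x_+$ and exactly one point of each pair positive, and everything else negative. The Bayes error is $0$, and the approximation error is $dp/2=A$. Since $|m|=1$ almost surely, $\omega_n=1/n$, so $\delta_n\le3d\ln(en)/n$. Since $\widehat P_+=P_+$, we have $\widehat R_{\rm pu}=R$ and $\bar{\mathcal E}_{\rm pu}=A$.

For PN learning we use Assouad's argument. Choose the lighter point of each pair independently and uniformly. Two choices that differ in one pair give laws $P_-$ with Hellinger affinity $1-(\sqrt{p'}-\sqrt p)^2=1-1/(16n)$. Their $n$-fold products have affinity at least $15/16$, and so total variation distance at most $\sqrt{1-(15/16)^2}<1/2$.

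In each pair, PN learning therefore selects the heavier point with average probability at least $1/4$. Each such mistake costs $(p'-p)/2$. Hence, for some choice of the lighter points,
$$\bar{\mathcal E}_{\rm pn}\ge A+\frac{d(p'-p)}8=A+\sqrt{\frac{Ad}{128n}}+\frac d{128n}\ge\Big(\sqrt A+\sqrt{\frac d{512n}}\Big)^2.$$

**(b)** Let $P_+$ be the point mass at $x_0$. Let $P_-$ give mass $(1-n^{-1/2})/3$ to $x_0$ and the rest to $x_1$. Let $g_1$ label only $x_0$ positive, and let $g_2$ label both points negative. Then $g_1$ is the Bayes rule and $\mathcal E(g_2)=n^{-1/2}/4$.

Again $\widehat R_{\rm pu}=R$, so $\bar{\mathcal E}_{\rm pu}=0$. PN learning selects $g_2$ whenever $\widehat P_-(\{x_0\})>1/3$. By the central limit theorem, the probability of this event has a positive limit.

**(c)** Put $D=n_+^{-1/2}$. Let $P_+$ give masses $(1+D)/2$ and $(1-D)/2$ to $x_1$ and $x_2$, and let $P_-$ be the point mass at a third point. Let $g_i$ label only $x_i$ positive. Then $R(g_2)-R(g_1)=\pi D$. With $\widehat D=\widehat P_+(\{x_1\})-\widehat P_+(\{x_2\})$,
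$$\widehat R_a(g_2)-\widehat R_a(g_1)=\pi\big(D+(1+t)(\widehat D-D)\big).$$
The variable $\sqrt{n_+}(\widehat D-D)$ converges in law to a standard normal $\xi$. Thus $\sqrt{n_+}\,{\rm Est}_a/\pi$ tends to $0$, $\Pr[\xi>1]$ and $\Pr[\xi>1/2]$ for NU, PN and PU learning respectively. Exchanging the roles of the two classes reverses the order. ∎
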